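\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem,enumerate}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\theorembodyfont{\rm}
\newtheorem{Def}[Lem]{Definition.}
\newtheorem{Rem}[Lem]{Remark.}
\newtheorem{Ex}[Lem]{Example.}
\newenvironment{proof}{\noindent{\bf Proof.}}{\proofend}

\begin{document}

\begin{center}
{\bfseries\Large An elementary proof of the axiomatic characterisation\\[1mm]
of generalized $\psi$-estimators}
\end{center}
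\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnotetext{\textit{2020 Mathematics Subject Classifications\/}: 62A01, 62F10, 26E60.}
\footnotetext{\textit{Key words and phrases\/}: generalized $\psi$-estimator, $Z$-estimator,
internality, asymptotic idempotency, explicit construction.}}

\begin{abstract}
Barczy and P\'ales characterised generalized $\psi$-estimators, as well as $Z$-estimators with a
continuous $\psi$, using a Hahn--Banach type theorem for semigroups. We prove both
characterisations from first principles. The function $\psi$ is given by a formula, which records
how much weight a reference observation needs in order to pull the estimate below a given level.
In the first characterisation, the assumption on the range of the estimator is also removed.
\end{abstract}

\section{Introduction}

Many estimators in statistics are computed from the observations $x_1,\ldots,x_n$ by solving an
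equation of the form $\sum_{i=1}^n\psi(x_i,t)=0$ for the parameter $t$. They go back to Huber
\cite{Hub} and are known as $\psi$-estimators or $Z$-estimators. Barczy and P\'ales \cite{BP1}
obtained a wider class, that of the generalized $\psi$-estimators, by asking only for a change of
sign of the sum.

In \cite[Theorem 2.6]{BP3}, the same authors showed that, under an assumption on the range, an
estimator belongs to this class exactly when it is symmetric, internal and asymptotically
idempotent. With strict internality, one gets the $Z$-estimators for which $\psi$ can be taken
continuous in the parameter \cite[Theorem 3.1]{BP3}. These results continue a line of work on
means, which includes the theorem of Kolmogorov \cite{Kol} on quasi-arithmetic means and those of
P\'ales \cite{Pal82,Pal89} and Fishburn \cite{Fis} on implicitly defined means. The proofs in
\cite{BP3} are the only ones we know of. The first rests on a Hahn--Banach type separation theorem
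for Abelian semigroups (P\'ales \cite[Theorem 1]{Pal89}) and, as noted in \cite[Remark 2.8]{BP3},
yields no formula for $\psi$. The second adds an argument in seven steps, in which the continuity
of certain quotients is established case by case.

Here we prove both theorems without appealing to any earlier result. Separation can be avoided
because internality gives more than two disjoint subsemigroups: the set of samples with estimate
below a level $t$ is closed under concatenation, and \emph{so is its complement}. Consider the
weight that a reference observation needs in order to pull the estimate of a sample below $t$. On
samples with estimate above $t$, the first closure property makes this weight subadditive and the
second makes it superadditive. Taking differences then gives $\psi$. Continuity in the strict case
follows from a single identity between signs, namely \eqref{key}.

Several ingredients are borrowed. The semigroup of samples, its level sets, the argument for
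property (P2) below, the comparison of quotients with rational numbers and the normalisation
\eqref{norm} come from \cite{BP3}. The necessity of the axioms is due to Barczy and P\'ales
\cite{BP2}; we include the short verification. Rational weights are introduced as in Young's work
\cite{You} on scoring rules. Measuring an element against a unit by a cut in the rationals is the
classical method of H\"older \cite{Hol}. Calibration by mixing with reference outcomes is familiar
from utility theory, in particular from Dekel's representation of betweenness preferences
\cite{Dek} (see Akita \cite{Aki} for a proof by separation). That representation uses real mixing
weights and a strict form of betweenness, neither of which is available in Theorem \ref{Thm_T}.

We write $\NN$, $\QQ_{++}$ and $\RR$ for the positive integers, the positive rationals and the
reals. Everywhere below, $X$ is a nonempty set and $\Theta\subseteq\RR$ is a nonempty open
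interval. An \emph{estimator} is a function $M:\bigcup_{n=1}^\infty X^n\to\Theta$, and $M_n$ is its
restriction to $X^n$. For $\psi:X\times\Theta\to\RR$ and $\bx=(x_1,\ldots,x_n)\in X^n$, put
$\psi_\bx(t):=\sum_{i=1}^n\psi(x_i,t)$. We follow the terminology of \cite{BP3}.

\begin{Def}
A function $\psi:X\times\Theta\to\RR$ has
\begin{enumerate}[(i)]\itemsep=-2pt
\item the \emph{property $[T]$} if, for each $n\in\NN$ and $\bx\in X^n$, there is a (necessarily
unique) point $\vartheta_{n,\psi}(\bx)\in\Theta$ such that $\psi_\bx(t)>0$ for
$t<\vartheta_{n,\psi}(\bx)$ and $\psi_\bx(t)<0$ for $t>\vartheta_{n,\psi}(\bx)$; this point is the
\emph{generalized $\psi$-estimator} based on $\bx$;
\item the \emph{property $[Z]$} if it has the property $[T]$ and
$\psi_\bx(\vartheta_{n,\psi}(\bx))=0$ for all $n\in\NN$ and $\bx\in X^n$;
\item the \emph{property $[C]$} if $t\mapsto\psi(x,t)$ is continuous for each $x\in X$.
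\end{enumerate}
The symbols $\Psi[T](X,\Theta)$ and $\Psi[Z,C](X,\Theta)$ stand for the sets of functions with the
indicated properties.
\end{Def}

In \cite{BP3}, each $\psi(x,\cdot)$ is also required to be positive at some point and negative at
a later one. As $\Theta$ is open, this follows from $[T]$ with $n=1$.

Section \ref{Sec_T} treats generalized $\psi$-estimators and ends with the formula for $\psi$ and
an example. Section \ref{Sec_Z} treats $Z$-estimators.

\section{Characterisation of generalized $\psi$-estimators}\label{Sec_T}

We begin with the axioms.

\begin{Def}
An estimator $M$ is called
\begin{enumerate}[(a)]\itemsep=-2pt
\item \emph{symmetric} if $M(\bx)$ is unchanged by permuting the entries of $\bx$;
\item \emph{internal} if, for any two samples $\bx$ and $\by$, their concatenation $(\bx,\by)$
satisfies
\[
 \min(M(\bx),M(\by))\leq M(\bx,\by)\leq\max(M(\bx),M(\by)),
\]
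and \emph{strictly internal} if, in addition, neither bound is attained when $M(\bx)\neq M(\by)$;
\item \emph{asymptotically idempotent} if, whenever $k\in\NN$ and $x_1,\ldots,x_k,y\in X$,
\[
 M(\underbrace{x_1,\ldots,x_1}_{n},\ldots,\underbrace{x_k,\ldots,x_k}_{n},y)
 \to M(x_1,\ldots,x_k)\qquad\text{as $n\to\infty$.}
\]
\end{enumerate}
\end{Def}

It is convenient to let observations carry rational weights. Let $S$ be the set of formal sums
$q_1x_1\oplus\cdots\oplus q_nx_n$ with $n\in\NN$, $q_i\in\QQ_{++}$ and $x_i\in X$. More precisely,
$S$ consists of the nonzero, finitely supported functions from $X$ to the nonnegative rationals,
$\oplus$ is pointwise addition, and $x\in X$ is identified with the indicator function of $\{x\}$.

\begin{Lem}\label{Lem_mu}
If $M$ satisfies (a), (b) and (c), then there is a function $\mu:S\to\Theta$ such that
$\mu(x_1\oplus\cdots\oplus x_n)=M(x_1,\ldots,x_n)$ for every sample, and the following hold for
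all $r,s\in S$, $q\in\QQ_{++}$ and $t\in\Theta$.
\begin{itemize}\itemsep=-2pt
\item[{\rm(P1)}] We have $\mu(qs)=\mu(s)$ and
$\min(\mu(r),\mu(s))\leq\mu(r\oplus s)\leq\max(\mu(r),\mu(s))$. The inequalities are strict if $M$
is strictly internal and $\mu(r)\neq\mu(s)$.
\item[{\rm(P2)}] If $\mu(r)<t$, then $\mu(kr\oplus s)<t$ for some $k\in\NN$. If $\mu(r)>t$, then
$\mu(kr\oplus s)>t$ for some $k\in\NN$.
\end{itemize}
\end{Lem}

\begin{proof}
By (a), we may regard $M$ as a function on the elements of $S$ with integer weights. For these, (b)
and induction give $M(ns)=M(s)$, $n\in\NN$. For arbitrary $s\in S$, put $\mu(s):=M(ds)$, where
$d\in\NN$ is such that $ds$ has integer weights. Another such number $d'$ gives the same value,
since $M(ds)=M(dd's)=M(d's)$. Property (P1) follows by clearing denominators.

For (P2), let $\mu(r)<t$, take $d\in\NN$ such that $dr$ and $ds$ have integer weights, and write
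$ds=y_1\oplus\cdots\oplus y_\ell$ with $y_i\in X$. By (c), there is an $n\in\NN$ with
$\mu(ndr\oplus y_i)<t$ for all $i$. The sum of these $\ell$ elements is $d(\ell nr\oplus s)$, so
$\mu(\ell nr\oplus s)<t$ by (P1). For $\mu(r)>t$, reverse the inequalities.
\end{proof}

\medskip

The next result is \cite[Theorem 2.6]{BP3} without the assumptions $\inf M_1(X)=\inf\Theta$ and
$\sup M_1(X)=\sup\Theta$ made there.

\begin{Thm}\label{Thm_T}
For every estimator $M$, assertions (i) and (ii) below are equivalent.
\begin{enumerate}[(i)]\itemsep=-2pt
\item Some $\psi\in\Psi[T](X,\Theta)$ satisfies $\vartheta_{n,\psi}=M_n$ for all $n\in\NN$.
\item $M$ is symmetric, internal and asymptotically idempotent.
\end{enumerate}
\end{Thm}

\begin{proof}
Suppose (i). Symmetry holds because $\psi_\bx$ does not depend on the order of the entries of
$\bx$. Note also that, for $t,t'\in\Theta$ and any sample $\bx$,
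\begin{equation}\label{locate}
 \psi_\bx(t)>0>\psi_\bx(t')\quad\Longrightarrow\quad t\leq M(\bx)\leq t'.
\end{equation}
If $M(\bx)$ and $M(\by)$ lie in $(t,t')$, then $\psi_\bx+\psi_\by$ is positive at $t$ and negative
at $t'$, so $M(\bx,\by)\in[t,t']$. Letting $t$ and $t'$ tend to the minimum and the maximum of
$M(\bx)$ and $M(\by)$, respectively, we get (b). If $M(\bx)\in(t,t')$ and $y\in X$, then
$n\psi_\bx+\psi(y,\cdot)$ is positive at $t$ and negative at $t'$ for all large $n$. Since $t$ and
$t'$ may be arbitrarily close to $M(\bx)$, \eqref{locate} gives (c).

Now suppose (ii), and take $\mu$ from Lemma \ref{Lem_mu}. Fix $t\in\Theta$ and put
\[
 A:=\{s\in S:\mu(s)<t\},\qquad B:=\{s\in S:\mu(s)>t\}.
\]
By (P1), each of the three sets $A$, $B$ and $S\setminus A$ is closed under $\oplus$ and under
multiplication by positive rationals. It suffices to find an additive function $F:S\to\RR$ which
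is negative on $A$ and positive on $B$. Indeed, with $\psi(x,t):=F(x)$, the sum
$\psi_\bx(t)=F(x_1\oplus\cdots\oplus x_n)$ is then positive if $t<M(\bx)$ and negative if
$t>M(\bx)$, and doing this for each $t$ gives (i).

If $A$ is empty, let $F(s)$ be the total weight of $s$; if $B$ is empty, take the negative of the
total weight. So we may fix $u\in A$ and $v\in B$.

\textit{Step 1: an additive function on $B$.} Define
\begin{equation}\label{p}
 p(s):=\inf\{q\in\QQ_{++}: s\oplus qu\in A\},\qquad s\in S.
\end{equation}
The set in \eqref{p} is nonempty by (P2). Since $u\in A$, it contains, along with any $q$, all
larger rationals. Hence $0\leq p(s)<\infty$ and, for $q\in\QQ_{++}$,
\begin{equation}\label{cut}
 s\oplus qu\in A\quad\text{if $q>p(s)$,}\qquad\quad
 s\oplus qu\in S\setminus A\quad\text{if $q<p(s)$.}
\end{equation}
Clearly $p=0$ on $A$. On the other hand, $p>0$ on $B$: for $s\in B$, (P2) gives a $k\in\NN$ with
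$ks\oplus u\in B$, so $s\oplus\frac1k u\notin A$ and $p(s)\geq\frac1k$.

For $r,s\in S$ and $q,q'\in\QQ_{++}$, consider the element
\[
 (r\oplus qu)\oplus(s\oplus q'u)=(r\oplus s)\oplus(q+q')u.
\]
If $q>p(r)$ and $q'>p(s)$, then it lies in $A$ by \eqref{cut}, so $p(r\oplus s)\leq q+q'$. If
$q<p(r)$ and $q'<p(s)$, then it lies in $S\setminus A$, so $p(r\oplus s)\geq q+q'$. The latter
choice is possible when $r,s\in B$. Letting $q\to p(r)$ and $q'\to p(s)$, we obtain
\begin{equation}\label{add}
 p(r\oplus s)\leq p(r)+p(s)\quad\text{for all $r,s\in S$, with equality if $r,s\in B$.}
\end{equation}

\textit{Step 2: extension to $S$.} Given $s\in S$, take $b\in B$ with $s\oplus b\in B$; by (P2), a
multiple of $v$ will do. Put
\[
 F(s):=p(s\oplus b)-p(b).
\]
Another choice $b'$ gives the same value, because \eqref{add} yields
\[
 p(s\oplus b)+p(b')=p(s\oplus b\oplus b')=p(s\oplus b')+p(b).
\]
If $b_1$ can be used for $s_1$ and $b_2$ for $s_2$, then $b_1\oplus b_2$ can be used for
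$s_1\oplus s_2$, and \eqref{add} gives $F(s_1\oplus s_2)=F(s_1)+F(s_2)$. Again by \eqref{add}, we
have $F=p>0$ on $B$ and $F\leq p=0$ on $A$. Finally, for $a\in A$, (P2) gives a $k\in\NN$ with
$ka\oplus v\in A$, whence $kF(a)\leq-F(v)<0$. Thus $F$ is negative on $A$, as required.
\end{proof}

\begin{Rem}
The proof expresses $\psi$ directly in terms of $M$. If $A$ and $B$ are nonempty, then, by (P1),
one can take $u$ and $v$ from $X$. For $x\in X$ and any $k\in\NN$ with $M(x\oplus kv)>t$, we then
have
\[
 \psi(x,t)=\inf\Big\{\frac mn: M(nx\oplus nkv\oplus mu)<t\Big\}
          -\inf\Big\{\frac mn: M(nkv\oplus mu)<t\Big\},
\]
where $m$ and $n$ run over $\NN$. Only ordinary samples made up of $x$, $u$ and $v$ occur here.
\proofend
\end{Rem}

\begin{Ex}
Let $X=\Theta$, let $f:\Theta\to\RR$ be continuous and strictly increasing, and let
$M(x_1,\ldots,x_n)=f^{-1}\big(\frac1n\sum_{i=1}^n f(x_i)\big)$. Take $u,t\in\Theta$ with $u<t$. For
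$s=q_1x_1\oplus\cdots\oplus q_nx_n$, the relation $s\oplus qu\in A$ means that
$\sum_{i=1}^n q_i(f(x_i)-f(t))<q(f(t)-f(u))$. Therefore
\[
 p(s)=\max\bigg(0,\ \sum_{i=1}^n q_i\,\frac{f(x_i)-f(t)}{f(t)-f(u)}\bigg)
 \qquad\text{and}\qquad
 \psi(x,t)=\frac{f(x)-f(t)}{f(t)-f(u)}.
\]
So Step 1 finds the positive part of the estimating sum, and Step 2 recovers the sum itself.
\proofend
\end{Ex}

\section{Characterisation of (usual) $\psi$-estimators}\label{Sec_Z}

We turn to the second result of Barczy and P\'ales \cite[Theorem 3.1]{BP3}.

\begin{Thm}\label{Thm_Z}
For every estimator $M$ with $\inf M_1(X)=\inf\Theta$ and $\sup M_1(X)=\sup\Theta$, assertions (i)
and (ii) below are equivalent.
\begin{enumerate}[(i)]\itemsep=-2pt
\item Some $\psi\in\Psi[Z,C](X,\Theta)$ satisfies $\vartheta_{n,\psi}=M_n$ for all $n\in\NN$.
\item $M$ is symmetric, strictly internal and asymptotically idempotent.
\end{enumerate}
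\end{Thm}

\begin{proof}
Suppose (i). By Theorem \ref{Thm_T}, only the strictness needs proof. If $M(\bx)<M(\by)$, then
$[Z]$ shows that $\psi_\bx+\psi_\by$ is positive at $M(\bx)$, negative at $M(\by)$ and zero at
$M(\bx,\by)$. These three points are therefore distinct.

Now suppose (ii). Take $\mu$ from Lemma \ref{Lem_mu}, let $\psi^*\in\Psi[T](X,\Theta)$ be a
function provided by Theorem \ref{Thm_T}, and put
$F_t(q_1x_1\oplus\cdots\oplus q_nx_n):=\sum_{i=1}^n q_i\psi^*(x_i,t)$.

\textit{Step 1: signs.} We claim that
\begin{equation}\label{sign}
 \sgn F_t(s)=\sgn(\mu(s)-t),\qquad s\in S,\ t\in\Theta.
\end{equation}
For $\mu(s)\neq t$, this is the property $[T]$ after clearing denominators. Let $\mu(s)=t$. The
assumption on $M_1(X)$ gives $u,v\in X$ with $\mu(u)<t<\mu(v)$. For every $q\in\QQ_{++}$, strict
internality yields $\mu(s\oplus qu)<t<\mu(s\oplus qv)$, and hence
\[
 F_t(s)+qF_t(u)<0<F_t(s)+qF_t(v).
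\]
Letting $q\to0$, we get $F_t(s)=0$.

\textit{Step 2: continuity of quotients.} Fix $t_0\in\Theta$ and $u,v\in X$ with
$\mu(u)<t_0<\mu(v)$. For $s\in S$ and $t\in\Theta$ with $t>\mu(u)$, put
$g_s(t):=F_t(s)/|F_t(u)|$. We show that every $g_s$ is continuous at $t_0$. Since $F_t(u)<0$, we
have $g_s(t)-q=F_t(s\oplus qu)/|F_t(u)|$, so \eqref{sign} gives
\begin{equation}\label{key}
 \sgn(g_s(t)-q)=\sgn(\mu(s\oplus qu)-t),\qquad q\in\QQ_{++}.
\end{equation}
If $\mu(s)>t_0$, then $g_s(t_0)>0$, so there are $q,q'\in\QQ_{++}$, arbitrarily close to each
other, with $q<g_s(t_0)<q'$. By \eqref{key},
\[
 q<g_s(t)<q'\quad\Longleftrightarrow\quad \mu(s\oplus q'u)<t<\mu(s\oplus qu).
\]
The right-hand condition holds at $t_0$, hence on a neighbourhood of $t_0$. Thus $g_s$ is
continuous at $t_0$. For arbitrary $s\in S$, (P2) gives a $k\in\NN$ with $\mu(kv\oplus s)>t_0$, so
$g_s=g_{kv\oplus s}-kg_v$ is continuous at $t_0$ too.

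\textit{Step 3: normalisation.} Fix $y,z\in X$ with $\mu(y)\neq\mu(z)$, and set
\begin{equation}\label{norm}
 \psi(x,t):=\frac{F_t(x)}{|F_t(y)|+|F_t(z)|},\qquad x\in X,\ t\in\Theta.
\end{equation}
By \eqref{sign}, the denominator is positive, $\psi$ has the property $[Z]$, and
$\vartheta_{n,\psi}=M_n$ for all $n\in\NN$. Near any $t_0\in\Theta$, in the notation of Step 2, we
have $\psi(x,\cdot)=g_x/(|g_y|+|g_z|)$, which is continuous at $t_0$. Hence $\psi$ has the property
$[C]$.
\end{proof}

\begin{Rem}
In \cite{BP3}, the property $[Z]$ is deduced at the end, from continuity. Proving it first is what
shortens the argument. It makes \eqref{key} valid with no exceptional point, and \eqref{key} then
replaces the monotonicity argument, the exclusion of jumps and the case distinctions in Steps 2--5
of the proof of \cite[Theorem 3.1]{BP3}.
\proofend
\end{Rem}

\end{document}
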